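# How Much Can Hiding the Bottom Protect? Exact Recovery Ratios for Wide Random Semi-open Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A semi-open model keeps a few layers secret and publishes the rest. Huang et al. ask for the smallest secret set that resists recovery as well as full secrecy, and propose SCARA, which selects bottom layers by a fine-tuning-free score. We determine the best possible attack on every secret set in one model: attention-free residual networks with independent Gaussian weights, Gaussian inputs, one output and squared loss, whose width $d$ tends to infinity at fixed depth $L$. For every budget of $B$ answer bits with $d\ll B\ll d^2$, the optimal recovery ratio is given by one explicit recursion. The bound covers adaptive attackers with unlimited computation, and a linear probe attains it. Once $B\gg d^2$, no secret set protects anything.

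Inside this window, hiding the first layer of a network without skip connections is exactly as good as hiding everything. In a deep ReLU network of this kind, hiding layer $\alpha L$ concedes a fraction $\alpha$ of the variance. In deep pre-norm networks with a centered nonlinear activation $\sigma$, a transition occurs at layer $L^{1-1/\chi}$, where $\chi=\mathbb E\,\sigma'(Z)^2$. SCARA is sound up to an additive error for a centered activation. Otherwise it can hide $L$ layers where one suffices, or approve a deployment that is fully recoverable.

## 1 Introduction

A vendor who installs a model on a customer's hardware can protect only a small part of it in secure memory. The customer sees the remaining layers and can query the protected ones. The vendor must therefore choose which layers to close.

Huang et al. (2024) find experimentally that a few bottom layers resist three fine-tuning attacks about as well as a fully closed model. Their algorithm, SCARA, decides how many layers to close from the loss measured after re-initializing them. They also state a transition theorem for attention networks, under which a randomly recovered layer below a fixed fraction of the depth makes the output collapse.

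That theorem concerns a replica that reuses the open layers unchanged, and the experiments concern three particular attacks. Neither limits what another attacker could do. It thus remains unclear how much protection a closed set can give, and whether the re-initialization loss measures it.

In this paper, we answer both questions for wide Gaussian residual networks without attention, under Gaussian inputs and squared loss on one output. Width always tends to infinity before depth. Our contributions are as follows:

- We prove a lower bound on the error of every attack that receives $o(d^2)$ bits, for every closed set. We match it with $\omega(d)$ bits, and show that $\omega(d^2)$ bits defeat every closed set. (see Section 4.1)
- Inside this window, we show that one bottom layer matches full secrecy when there are no skip connections, and that such ReLU networks have no sharp transition. For pre-norm networks with a centered nonlinear activation, we locate the transition and find the size of the smallest adequate closed set up to constants. (see Section 4.2)
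- We prove an additive guarantee for SCARA under a centered activation, and construct examples where it fails in each direction. (see Section 4.3)

## 2 Related Works

**Semi-open Models.** Our problem and the re-initialization score come from Huang et al. (2024). Zanella-Béguelin et al. (2021) extract a private head on a public encoder, and Carlini et al. (2024) extract the last layer of a language model. These works supply attacks. To our knowledge, the optimal error has not been determined for a deep nonlinear network with an arbitrary set of public layers.

**Learning Random Networks.** The closest theory treats fully closed networks. Cui et al. (2023) conjectured that a deep random network behaves as a noisy linear model when the sample size is proportional to the width. Camilli et al. (2025) proved this for smooth odd activations and $o(d^{3/2})$ independent samples. Maillard et al. (2024) and Barbier et al. (2025) study quadratically many samples. With open layers the linear description fails, because an attacker can recover nonlinear parts of the victim. Our task is to identify exactly which parts.

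**Tools.** Correlation recursions for wide networks are standard (Daniely et al., 2016; Poole et al., 2016). So are their power laws in residual networks (Yang & Schoenholz, 2017), the ReLU kernel (Cho & Saul, 2009) and its asymptotics (Hayou et al., 2019). We use Gaussian conditioning as in Bayati & Montanari (2011), and the sub-Gaussian information bound of Russo & Zou (2016). Our second-derivative estimate rests on the mechanism identified by Liu et al. (2020).

## 3 Preliminaries

### 3.1 Security Threat: Recovery with a Bit Budget

**Semi-open Networks.** Let $Z\sim N(0,1)$. Fix a depth $L$, numbers $\tau_k\in(0,1]$, and Lipschitz activations $\sigma_k$ with $\mathbb E\,\sigma_k(Z)^2=1$. We require $\sigma_k$ to be nonconstant when $\tau_k=1$. On input $x_0=x\in\mathbb R^d$, the victim computes
$$z_k=W_kx_{k-1},\quad h_k=\sigma_k(z_k),\quad x_k=\sqrt{1-\tau_k}\,x_{k-1}+\sqrt{\tau_k}\,V_kh_k,\quad f(x)=a^\top x_L. \tag{1}$$
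All entries of $a\in\mathbb R^d$ and $W_k,V_k\in\mathbb R^{d\times d}$ are independent $N(0,1/d)$. A closed set $I\subseteq[L]=\{1,\dots,L\}$ hides $W_k$ and $V_k$ for $k\in I$.

The network is *plain* if $\tau_k\equiv1$, and *pre-norm* if $\tau_k=1/(k+1)$. The latter is the network $X_k=X_{k-1}+V_k\sigma_k(W_kX_{k-1}/\sqrt k)$ with $x_k=X_k/\sqrt{k+1}$, so each branch divides its input by its typical size. An activation is *centered* if $\mathbb E\,\sigma(Z)=0$.

**Recovery Attack.** The attacker knows the architecture, the readout $a$ and the open layers. It chooses inputs adaptively and requests either $f(x)$ or the output $V_kh_k(x)$ of a closed branch. Answers are rounded to finite grids of its choice and contain at most $B$ bits in total. After unlimited computation, it outputs any function $g$. This covers the FT-all, FT-closed and SEM attacks of Huang et al. at finite precision.

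### 3.2 Problem Formulation

Test inputs are $x\sim N(0,\mathrm{Id})$, and $\|g\|^2=\mathbb E_x\,g(x)^2$. We score a replica by the fraction of variance it explains. The optimal **recovery ratio** is
$$R_{d,B}(I)=1-\frac{\inf_{\text{attacks}}\mathbb E\|f-g\|^2}{\mathbb E\operatorname{Var}_x f}.$$
Theorem 1 shows that it has a limit $R(I)$ when $d\ll B\ll d^2$. The problem of Huang et al. is to find a smallest $I$ with
$$R(I)\le(1+\varepsilon)R([L]). \tag{2}$$

Let $f^{I}$ be the victim with its closed layers independently re-initialized. Under squared loss, the **recovery difficulty** is $\mathrm{RD}(I)=\lim_d\mathbb E\|f-f^I\|^2$. SCARA returns the shortest nonempty prefix $[l]$ with $\mathrm{RD}([l])\ge(1-\varepsilon)\mathrm{RD}([L])$. Throughout, $0<\varepsilon<1$.

## 4 Methodology

### 4.1 The Recovery Ratio of Every Closed Set

**Model Overview.** Let $K_k(c)=\mathbb E\,\sigma_k(Z)\sigma_k(Z')$, where $Z,Z'$ are standard Gaussians with correlation $c$. This is a power series whose coefficients are nonnegative and sum to one. Define $q_0=0$ and
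$$q_k=(1-\tau_k)q_{k-1}+\tau_kK_k(q_{k-1}),\qquad \lambda_k=1-\tau_k+\tau_kK_k'(q_{k-1}),$$
$$\omega_k(p)=K_k(p)-K_k(q_{k-1})-K_k'(q_{k-1})(p-q_{k-1}).$$
The closed set enters through the following recursion, started at $c_0=r_0=1$:
$$p_k=\begin{cases}c_{k-1},&k\notin I,\\ q_{k-1},&k\in I,\end{cases}\qquad
\begin{aligned}c_k&=(1-\tau_k)c_{k-1}+\tau_kK_k(p_k),\\ r_k&=\lambda_kr_{k-1}+\tau_k\omega_k(p_k).\end{aligned} \tag{3}$$
By induction, $q_k<1$ and $q_k\le c_k\le1$. Set $R(I)=r_L/(1-q_L)$.

**Theorem 1.** *Consider the network (1) and any $I\subseteq[L]$. As $d\to\infty$, the following statements hold.*

*(1) If $B/d^2\to0$, then $\limsup R_{d,B}(I)\le R(I)$. This remains true if the attacker receives an arbitrary $B$-bit function of the weights.*

*(2) If $B/d\to\infty$, then $\liminf R_{d,B}(I)\ge R(I)$.*

*(3) If $B/d^2\to\infty$, then $R_{d,B}(I)\to1$.*

**Remark 1:** Appendix A contains the proof. The number $q_k$ is the share of the hidden state that does not depend on the input. The number $c_k$ is the share computable from the open layers and the average outputs of the closed ones. The optimal attack estimates those averages, runs the open layers with smoothed activations, and fits a linear probe to the resulting features.

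**Remark 2:** Counting parameters does not give statement (1), because a closed layer leaks both its average output and its linear effect on the readout from about $d$ bits. We remove these two leaks by an exact decomposition. Up to a negligible part, what remains has a tangent kernel of Hilbert–Schmidt norm $O(1/d)$. We show that $o(d^2)$ bits explain a vanishing share of such a function.

### 4.2 Transition Layers and Smallest Closed Sets

**Theorem 2.** *Consider a plain network.*

*(1) For every nonempty $I$,*
$$R(I)=\prod_{k=\min I}^{L}\frac{K_k'(q_{k-1})(1-q_{k-1})}{1-q_k}. \tag{4}$$
*In particular, $R(\{1\})=R([L])$.*

*(2) If every $\sigma_k(z)=\sqrt2\max(z,0)$, then $R(\{\lceil\alpha L\rceil\})\to\alpha$ as $L\to\infty$, for each $\alpha\in(0,1]$.*

Thus only the lowest closed layer matters, and the layers above it can be published at no cost. With ReLU, protection declines linearly with its position.

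Now suppose all layers share a centered nonlinear activation $\sigma$ with kernel $K$. Put $\gamma=K'(0)\in[0,1)$ and $\chi=K'(1)=\mathbb E\,\sigma'(Z)^2\in(1,\infty)$. Let $j\ge2$ be the lowest degree occurring in $K(c)-\gamma c$.

**Theorem 3.** *Suppose all layers share a centered nonlinear activation $\sigma$.*

*(1) If $\tau_1\ge\dots\ge\tau_L$, the prefix $[l]$ minimizes $R$ among all sets of size $l$.*

*(2) In a pre-norm network, as $L\to\infty$,*
$$R(\{\lceil L^\nu\rceil\})\longrightarrow\begin{cases}0,&0<\nu<1-1/\chi,\\ 1,&1-1/\chi<\nu\le1.\end{cases}$$

*(3) In a pre-norm network with $L\ge C\varepsilon^{-1/(j-1+\gamma)}$, the smallest set satisfying inequality (2) has size $\Theta(\varepsilon^{-1/(j-1+\gamma)})$. All constants depend only on $\sigma$.*

**Remark 3:** Appendix B proves Theorems 2 and 3. In these pre-norm networks a transition exists against optimal attackers, but at a vanishing fraction of the depth. Closing the single layer $\alpha L$ gives no protection in the limit, for any fixed $\alpha>0$. The number of layers that must be closed stays bounded as the depth grows.

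### 4.3 Guarantees and Failures of SCARA

**Theorem 4.** *(1) If all layers share a centered activation, the output $I$ of SCARA satisfies $R(I)\le R([L])+\varepsilon$.*

*(2) In a plain ReLU network with $\varepsilon<1/\pi$, SCARA closes all $L$ layers, although $R(\{1\})=R([L])$. Moreover, $\mathrm{RD}(\{l\})$ and $R(\{l\})$ both increase strictly with $l$. The score therefore ranks single layers in exactly the wrong order.*

*(3) Take a pre-norm network with $\sigma_1\equiv1$ and a shared centered nonlinear activation in all other layers. For fixed $\varepsilon$ and all large $L$, SCARA returns $\{1\}$. Yet $R(\{1\})=1$, while $R([L])\to0$ as $L\to\infty$.*

**Remark 4:** Appendix B contains the proof. Both failures come from the part of a layer's output that does not depend on the input. Re-initialization destroys this part and can cause a large loss, but an attacker restores it cheaply.

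## 5 Discussions

**Size of the Budget.** A full hidden state costs at least $d$ bits, so the protected window allows only $o(d)$ such answers. The experiments of Huang et al. release much more information. In our model, Theorem 1(3) shows that resilience beyond order $d^2$ bits must come from limits on the attacker's computation or methods.

**Limitations.** We do not treat attention, cross-entropy loss or trained weights. Training can make open layers informative about closed ones. We also give no bounds for depth growing together with width. The transition theorem of Huang et al. concerns a different architecture, and we do not use it.

## 6 Conclusion

For wide Gaussian residual networks under squared loss, we computed the optimal recovery ratio of every closed set when $d\ll B\ll d^2$. In this window, the bottom is the best part to hide in plain networks and in pre-norm networks with a shared centered nonlinear activation. No choice of layers extends the protection beyond order $d^2$ bits. The re-initialization score gives an additive guarantee for a shared centered activation and can fail badly without centering.

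## A Proof of Theorem 1

We decompose the victim, estimate its components, and then prove the three statements. Constants $C$ may depend on $L$, the $\tau_k$ and the activations, but not on $d$. We write $|u|$ for the Euclidean norm, $\langle u,v\rangle=u^\top v/d$, and $\odot$ for the entrywise product.

### A.1 Model Overview

**Mean path.** Let $\sigma_{k,t}(z)=\mathbb E\,\sigma_k(z+\sqrt{1-t}\,Z)$. Starting from $m_0=0$, define
$$b_k=W_km_{k-1},\quad s_k=\sigma_{k,q_{k-1}}(b_k),\quad \mu_k=\sigma'_{k,q_{k-1}}(b_k),\quad m_k=\sqrt{1-\tau_k}\,m_{k-1}+\sqrt{\tau_k}\,V_ks_k.$$

**Resampling.** We generate the victim in two stages. First draw a network $(a,W_k^\circ,V_k^\circ)$, let $\mathcal F$ be its $\sigma$-field, and compute its mean path. Let $P_k$ and $Q_k$ project orthogonally onto the spans of $m_{k-1}$ and $s_k$. Keep the open layers. For $k\in I$, draw fresh standard Gaussian matrices $G_k,H_k$ and set
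$$W_k=W_k^\circ P_k+d^{-1/2}G_k(\mathrm{Id}-P_k),\qquad V_k=V_k^\circ Q_k+d^{-1/2}H_k(\mathrm{Id}-Q_k).$$
Each projector depends only on earlier matrices in the order $W_1,V_1,W_2,\dots$. Hence the result has the law required in (1), and it has the same mean path.

A prime, as in $x_k'$, marks the network built from independent copies of all $G_k,H_k$, on the same input. A star, as in $x_k^*$, marks the victim on an independent input $x^*$.

**Surrogate path.** Put $\hat x_0=x$. Let $\hat z_k=W_k\hat x_{k-1}$ for open $k$ and $\hat z_k=b_k$ for closed $k$. Define
$$\hat h_k=\sigma_{k,p_k}(\hat z_k),\qquad \hat x_k=\sqrt{1-\tau_k}\,\hat x_{k-1}+\sqrt{\tau_k}\,V_k\hat h_k.$$
A closed branch contributes only the constant $V_ks_k$. So these are $\mathcal F$-measurable functions of $x$.

**Decomposition.** Define
$$\rho_k=h_k-s_k-\mu_k\odot(z_k-b_k),\qquad \hat\rho_k=\hat h_k-s_k-\mu_k\odot(\hat z_k-b_k),$$
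$$A_k=\sqrt{1-\tau_k}\,\mathrm{Id}+\sqrt{\tau_k}\,V_k\operatorname{diag}(\mu_k)W_k,\qquad v_k=\sqrt{\tau_k}\,(A_L\cdots A_{k+1}V_k)^\top a.$$
Note that $\hat\rho_k=0$ for closed $k$. Since $x_k-m_k=A_k(x_{k-1}-m_{k-1})+\sqrt{\tau_k}V_k\rho_k$, we have
$$f=a^\top m_L+a^\top A_L\cdots A_1x+\sum_k v_k^\top\rho_k. \tag{5}$$
Let $\hat f$ be the same expression with $\hat\rho_k$ in place of $\rho_k$. Then $f-\hat f=a^\top e_L$, where $e_0=0$ and
$$e_k=\sqrt{1-\tau_k}\,e_{k-1}+\sqrt{\tau_k}\,V_k\big(\mu_k\odot W_ke_{k-1}+\rho_k-\hat\rho_k\big). \tag{6}$$
Put $\eta_k=1-q_k-r_k$. Subtracting (3) from the identity $1-q_k=\lambda_k(1-q_{k-1})+\tau_k\omega_k(1)$ gives
$$\eta_0=0,\qquad \eta_k=\lambda_k\eta_{k-1}+\tau_k\big(\omega_k(1)-\omega_k(p_k)\big). \tag{7}$$

**Moments.** Let $M$ be one plus the largest operator norm of the weight matrices in these networks. Every moment of $M$ is bounded uniformly in $d$. All hidden vectors above have norm at most $CM^C(\sqrt d+|x|+|x^*|)$. So their normalized inner products have bounded moments, and convergence in probability implies convergence in mean, even after multiplication by a power of $M$.

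Call a matrix *tame* if it does not depend on $a$ and has operator norm at most $CM^C$. For example, $v_k=Da$ with $D$ tame. For tame $D$ and any $u$ not depending on $a$,
$$\mathbb E_a(u^\top Da)^2\le CM^C\langle u,u\rangle. \tag{8}$$
We also use the Gaussian $L^4$ Poincaré inequality (Pisier, 1986). For Lipschitz $\phi$ and an absolute constant $C$,
$$\mathbb E_x(\phi-\mathbb E_x\phi)^4\le C\,\mathbb E_x|\nabla\phi|^4. \tag{9}$$

**Averaging.** Suppose $Y_1,\dots,Y_d$ are conditionally independent $N(0,\Sigma_d)$ vectors of fixed dimension, with $\Sigma_d$ tight. Let $\psi$ be continuous with polynomial growth. Chebyshev's inequality gives
$$\frac1d\sum_i\psi(Y_i)-\int\psi\,dN(0,\Sigma_d)\to0\quad\text{in probability}.$$
The integral is continuous in $\Sigma_d$. Hence the average converges if some entries of $\Sigma_d$ converge and their limits determine the integral.

### A.2 Bounds on the Components

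Two standard Brownian motions *split at $t$* if they agree until time $t$ and have independent increments afterwards. Vectors $(u_i)$ *match* random variables $(U_i)$ if $\langle u_i,u_{i'}\rangle\to\mathbb E\,U_iU_{i'}$ in probability for all $i,i'$.

**Lemma 1.** *For each $k$, with limits in probability:*

*(a) $(m_k,\hat x_k,x_k,x_k')$ matches $(\beta_{q_k},\beta_{c_k},\beta_1,\beta_1')$, where $\beta,\beta'$ split at $c_k$.*

*(b) $(m_k,x_k,x_k^*)$ matches $(\beta_{q_k},\beta_1,\beta_1^*)$, where $\beta,\beta^*$ split at $q_k$.*

*(c) For $k\ge1$, $\langle\rho_k-\hat\rho_k,\rho_k'-\hat\rho_k\rangle\to0$ and $\langle h_k-s_k,h_k^*-s_k\rangle\to0$.*

*(d) $\langle e_k,m_k\rangle\to0$, while $\langle e_k,e_k\rangle$ and $\langle e_k,x_k\rangle$ tend to $\eta_k$.*

*Proof.* The case $k=0$ is immediate. Assume the claims for $k-1$, and abbreviate $q=q_{k-1}$, $p=p_k$, $K=K_k$.

We first treat degenerate projectors. Since $K>0$ on $(0,1]$, the equality $K(q)=0$ forces $q=0$ and $\mathbb E\,\sigma_k(Z)=0$. By induction, $q=0$ implies $m_{k-1}=0$, and $K(q)=0$ implies $s_k=0$. The corresponding projectors then vanish exactly.

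*The matrix $W_k$.* Condition on the inputs and all earlier matrices. The rows of $(b_k,\hat z_k,z_k,z_k')$ are i.i.d. Gaussian. Their covariance tends to that of $(\beta_q,\beta_p,\beta_1,\beta_1')$ with a split at $p$. For open $k$, this is the induction hypothesis. For closed $k$, it follows from $\hat z_k=b_k$ and $\langle x_{k-1},P_kx'_{k-1}\rangle\to q$. Likewise, $(b_k,z_k,z_k^*)$ corresponds to a split at $q$.

The process $\sigma_{k,t}(\beta_t)$ is a martingale, and the Hermite expansion gives
$$\mathbb E\,\sigma_{k,t}(\beta_t)^2=K(t),\qquad \mathbb E\,\sigma_{k,q}'(\beta_q)^2=K'(q).$$
By averaging, $(s_k,\hat h_k,h_k,h_k')$ has the pattern in (a) with times $K(q)$ and $K(p)$. Similarly, $(s_k,h_k,h_k^*)$ has the pattern in (b) with time $K(q)$. This gives the second limit in (c).

Write $s,\mu,h,\rho,\hat\rho,\rho'$ for the scalar versions of our vectors, as functions of the Brownian motions. Given the path up to time $p$, the variables $\rho$ and $\rho'$ are independent with mean $\hat\rho$. This gives the first limit in (c).

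*The error term.* By Gaussian integration by parts, $\rho$ is orthogonal to $1$ and $\beta_1-\beta_q$, conditionally on $\beta_q$. The same holds for $\hat\rho$ with $\beta_p-\beta_q$. Conditional means of jointly Gaussian variables are linear. Hence both remainders are orthogonal to $s$, and to $\mu w$ for every $w$ jointly Gaussian with $(\beta_q,\beta_p,\beta_1)$. Also,
$$\mathbb E\rho^2=\omega_k(1),\qquad \mathbb E\rho\hat\rho=\mathbb E\hat\rho^2=\omega_k(p).$$

Adjoin $W_ke_{k-1}$ to the Gaussian rows. In any limiting covariance, its coordinate $w$ is independent of $\beta_q$ and satisfies $\mathbb Ew^2=\mathbb Ew\beta_1=\eta_{k-1}$. Put $u=\mu w+\rho-\hat\rho$. Since $h=s+\mu(\beta_1-\beta_q)+\rho$, we obtain
$$\mathbb Eus=0,\qquad \mathbb Eu^2=\mathbb Euh=K'(q)\eta_{k-1}+\omega_k(1)-\omega_k(p). \tag{10}$$

*The matrix $V_k$.* Condition on everything before $V_k$ and average again. Multiplication by $V_k$, or by $V_k'$, preserves limiting inner products. It also makes the images asymptotically orthogonal to all vectors of level $k-1$.

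For closed $k$ we also need the cross terms. For $y\in\{s_k,\hat h_k,h_k\}$, the quantity $\langle V_ky,V_k'h_k'\rangle$ has the same limit as $\langle y,Q_kh_k'\rangle$, namely $K(q)=K(p)$. Adding the skip connection proves (a) and (b). Equations (6), (7) and (10) prove (d). $\square$

Averaging over $a$, Lemma 1 gives
$$\mathbb E\|f\|^2\to1,\quad \mathbb E\operatorname{Var}_xf\to1-q_L,\quad \mathbb E\|f-\hat f\|^2\to\eta_L,\quad \mathbb E\|\hat f\|^2\to1-\eta_L. \tag{11}$$

Now fix $k$ and put $N=v_k^\top\rho_k$. Let $\Gamma$ consist of the fresh matrices $G_i$ with $i\le k$ and $H_i$ with $i<k$. Let $\mathcal G$ be generated by $\mathcal F$ and all other fresh matrices. Then $\Gamma$ is independent of $\mathcal G$, and $v_k$ is $\mathcal G$-measurable.

Each matrix $G$ in $\Gamma$ enters through one term $d^{-1/2}Gy(x)$, where $y=(\mathrm{Id}-P_i)x_{i-1}$ or $y=(\mathrm{Id}-Q_i)h_i$. Let $J(x)$ be the Jacobian of $\rho_k$ with respect to that term, and let $\delta=J^\top v_k$. Then
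$$\partial N(x)/\partial G=d^{-1/2}\,\delta(x)y(x)^\top. \tag{12}$$
A bar denotes the mean over $x$, and a tilde denotes the deviation from that mean.

**Lemma 2.** *Suppose the activations are $C^2$ with bounded first and second derivatives. Then*
$$\mathbb E|\bar y|^2=o(d),\quad \mathbb E|\bar\delta|^2=o(1),\quad \mathbb E\big(\tilde y(x)^\top\tilde y(x^*)\big)^4\le Cd^2,\quad \mathbb E\big(\tilde\delta(x)^\top\tilde\delta(x^*)\big)^4\le Cd^{-2}.$$

*Proof. First bound.* The projection defining $y$ annihilates $m_{i-1}$ or $s_i$. So $|\bar y|^2/d$ is at most $\mathbb E_{x,x^*}\langle x_{i-1}-m_{i-1},x^*_{i-1}-m_{i-1}\rangle$ or $\mathbb E_{x,x^*}\langle h_i-s_i,h_i^*-s_i\rangle$. Both tend to zero in mean by Lemma 1.

*Second bound.* Let $\xi\sim N(0,\mathrm{Id})$ be independent. By (8),
$$\mathbb E_a|\bar\delta|^2\le CM^C\|\bar J\|_F^2/d,\qquad \|\bar J\|_F^2/d=\mathbb E_{x,x^*,\xi}\langle J(x)\xi,J(x^*)\xi\rangle.$$
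We have $J=\operatorname{diag}(\sigma_k'(z_k)-\mu_k)\,U$. Here $U=\mathrm{Id}$ if $G=G_k$. Otherwise $U=W_kU_0(x)$, with $U_0$ tame and determined by matrices before $W_k$.

Condition on those matrices and the inputs, and in the second case also on $\xi$. The rows of $(b_k,z_k,z_k^*,U(x)\xi,U(x^*)\xi)$ are then i.i.d. Gaussian. The last two coordinates are asymptotically independent of the first three. In the first case this is exact. In the second, it follows from $\mathbb E_\xi\langle U_0\xi,u\rangle^2\le CM^C\langle u,u\rangle/d$ for $u\in\{m_{k-1},x_{k-1},x^*_{k-1}\}$.

Given $\beta_{q_{k-1}}$, the variables $\sigma_k'(\beta_1)-\mu$ and $\sigma_k'(\beta_1^*)-\mu$ are independent and centered. Averaging therefore gives $\langle J(x)\xi,J(x^*)\xi\rangle\to0$.

*Third bound.* The map $y$ is $CM^C$-Lipschitz. Applying (9) in $x$ bounds the expectation by $C\,\mathbb E[M^C|\tilde y(x^*)|^4]\le Cd^2$.

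*Fourth bound.* Apply (9) to $\phi(x)=v_k^\top J(x)\tilde\delta(x^*)$. Both $v_k$ and $\tilde\delta(x^*)$ are tame matrices applied to $a$. The matrix $J(x)$ is a sum of at most $C$ products. Each factor is either tame and constant in $x$, or of the form $\operatorname{diag}\sigma_i'(z_i(x))$. Thus $\nabla\phi$ is a sum of at most $C$ terms
$$(\partial z_i/\partial x)^\top\big(\sigma_i''(z_i)\odot D_1a\odot D_2a\big)$$
with $D_1,D_2$ tame. Given everything except $a$, each coordinate of $D_1a$ and $D_2a$ is a centered Gaussian of variance at most $CM^C/d$. The Minkowski and Hölder inequalities give
$$\mathbb E_a|D_1a\odot D_2a|^4\le\big(d\cdot CM^Cd^{-2}\big)^2.$$
Hence $\mathbb E|\nabla\phi|^4\le Cd^{-2}$. $\square$

### A.3 Proof of Theorem 1

By (11), statements (1) and (2) amount to lower and upper bounds of $\eta_L$ on the limiting optimal error.

**Statement (1).** Fix the attacker's coins. Its transcript $S$ is then a function of the weights with at most $2^B$ values. We use nothing else about $S$. Assume first that the activations are as in Lemma 2.

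Fix $k$ and condition on $\mathcal G$. View $N$ as a map from $\Gamma$ to $L^2(N(0,\mathrm{Id}))$. It is $C^1$ with polynomially bounded derivative. By (12), this derivative is $T+T_0$, where the blocks of $T$ and $T_0$ are
$$d^{-1/2}\,\tilde\delta\tilde y^\top\qquad\text{and}\qquad d^{-1/2}\big(\bar\delta y^\top+\tilde\delta\bar y^\top\big).$$
The first two bounds of Lemma 2, together with the moment bounds, give $\mathbb E\|T_0\|_{\rm HS}^2\to0$. The operator $TT^*$ has kernel
$$\Theta(x,x^*)=\frac1d\sum_{G\in\Gamma}\big(\tilde\delta(x)^\top\tilde\delta(x^*)\big)\big(\tilde y(x)^\top\tilde y(x^*)\big).$$
The last two bounds and Cauchy–Schwarz give $\mathbb E\operatorname{tr}[(TT^*)^2]=\mathbb E\,\Theta^2\le Cd^{-2}$. Apply Lemma 3 below conditionally on $\mathcal G$, and then Jensen's inequality:
$$\mathbb E\big\|\mathbb E[N\mid\mathcal G,S]-\mathbb E[N\mid\mathcal G]\big\|^2\le C\sqrt B/d+o(1)\to0. \tag{13}$$

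Next, $\mathbb E[N\mid\mathcal G]-v_k^\top\hat\rho_k=v_k^\top u$ with $u=\mathbb E_\Gamma[\rho_k-\hat\rho_k]$. The vector $u$ does not depend on $a$. By Lemma 1(c),
$$\mathbb E\langle u,u\rangle=\mathbb E\langle\rho_k-\hat\rho_k,\rho_k'-\hat\rho_k\rangle\to0.$$
So $\mathbb E\|v_k^\top u\|^2\to0$ by (8). Together with (13), this shows that $\mathbb E[v_k^\top(\rho_k-\hat\rho_k)\mid\mathcal G,S]$ tends to zero in mean square.

The attacker's view $\mathcal V$ is contained in $\sigma(\mathcal G,S)$ for every $k$. Conditioning on $\mathcal V$ and summing over $k$ gives $\mathbb E\|\mathbb E[f-\hat f\mid\mathcal V]\|^2\to0$. Every $\mathcal V$-measurable $g$ therefore satisfies
$$\mathbb E\|f-g\|^2\ge\mathbb E\|f\|^2-\mathbb E\|\mathbb E[f\mid\mathcal V]\|^2\ge\mathbb E\|f\|^2-\mathbb E\|\hat f\|^2-o(1)=\eta_L-o(1).$$
The error term is uniform over $S$.

For general Lipschitz activations, convolve each $\sigma_k$ with a Gaussian of small width $\zeta$ and rescale it to unit second moment. This changes $\sigma_k(z)$ by at most $C\zeta(1+|z|)$ and keeps the Lipschitz constants bounded. By (8), the resulting network $f_\zeta$ satisfies $\mathbb E\|f-f_\zeta\|^2\le C\zeta^2$.

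The bound just proved applies to $f_\zeta$ with the original transcript. As $\zeta\to0$, the coefficients of each kernel converge in $\ell^1$. So $K_k$ converges uniformly on $[0,1]$, and $K_k'$ converges locally uniformly on $[0,1)$. Since all $q_k<1$, the value $\eta_L$ converges too. The triangle inequality completes the proof.

**Statement (2).** Let $t=\lfloor(B/d)^{1/10}\rfloor\to\infty$. Round every answer toward zero to a multiple of $1/t$ in $[-t,t]$. A number $u$ then costs $O(\log t)$ bits and has squared rounding error at most $(1+u^4)/t^2$. On Gaussian inputs, $f(x)$ and each coordinate of $V_kh_k(x)$ have bounded fourth moments. Their mean squared rounding errors are thus $O(t^{-2})$.

*Estimating the averages.* For each closed $k$, average the rounded branch outputs on $t$ independent Gaussian inputs. By Lemma 1(c), this estimates $V_ks_k$ with mean squared error $o(d)$. The estimates do not depend on $a$.

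*Building features.* Run the surrogate path with these estimates. Let $\psi(x)$ list $x$ and the resulting $\hat z_k,\hat h_k$ for all open $k$. This vector has $O(d)$ coordinates and is $CM^C$-Lipschitz in $x$. Its mean squared distance from its exact version is $o(d)$.

By (5), $\hat f$ is an affine function of the exact version, with coefficient vector $Da$ for a tame $D$. The attacker can compute $\phi=(1,\psi-\mathbb E_x\psi)$. By (8), the vector $w_*=(\mathbb E_x\hat f,Da)$ satisfies $\mathbb E\|w_*^\top\phi-\hat f\|^2\to0$. It also has bounded moments.

*Fitting the probe.* Query $f$ at $n=t^8d$ fresh Gaussian inputs. Run projected stochastic gradient descent for the squared loss on $\{|w|\le t\}$, starting at zero with step $\theta=(nd)^{-1/2}$, and average the iterates. For a convex loss whose stochastic gradients have second moment at most $\Lambda$, the expected excess risk over this ball is at most $t^2/(2\theta n)+\theta\Lambda/2$ (Nemirovski et al., 2009).

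Condition on the weights and features. By (9), $\mathbb E_x(w^\top\phi)^4\le CM^Ct^4$ on the ball, and $\mathbb E_x|\phi|^4\le CM^Cd^2$. Cauchy–Schwarz then gives a valid $\Lambda$ with $\mathbb E\Lambda\le Ct^2d$. The expected excess risk is therefore $O(t^{-2})$.

Comparing with $w_*\mathbf 1\{|w_*|\le t\}$ shows that the error is at most $\mathbb E\|f-\hat f\|^2+o(1)=\eta_L+o(1)$. The attack uses $O(t^8d\log t)$ bits, which is at most $B$ for large $d$.

**Statement (3).** Fix $\zeta\in(0,1)$ and an integer $t\ge2$, and round as above. With probability tending to one, all weight matrices have operator norm at most $3$. By a volume argument, this ball has a $\zeta$-net in operator norm of size at most $(1+6/\zeta)^{d^2}$.

Consider all networks whose closed matrices lie in the net, with outputs clipped to $[-t,t]$. On the event above, moving the closed matrices to their nearest net points changes $x_L$ by at most $C\zeta(\sqrt d+|x|)$. By (8), this changes $f$ by at most $C\zeta^2$ in mean square.

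Choose the candidate with least empirical squared loss on $n=\Omega(B/\log t)$ rounded random samples. By Hoeffding's inequality and a union bound, its expected excess risk is at most $Ct^2\sqrt{d^2\log(1+6/\zeta)/n}\to0$. The limiting error is thus at most $C(\zeta^2+t^{-2})$. Let $\zeta\to0$ and $t\to\infty$. $\square$

### A.4 Technical Lemma

**Lemma 3.** *Let $\Gamma$ be a standard Gaussian vector. Let $F(\Gamma)$ be a $C^1$ map into a separable Hilbert space, with polynomially bounded derivative $T+T_0$. If $S$ is a function of $\Gamma$ with at most $2^B$ values, then*
$$\mathbb E\|\mathbb E[F\mid S]-\mathbb EF\|^2\le9\sqrt{B\,\mathbb E\operatorname{tr}[(TT^*)^2]}+3\,\mathbb E\|T_0\|_{\rm HS}^2.$$

*Proof.* Put $\Lambda=\mathbb E\operatorname{tr}[(TT^*)^2]$ and fix $\theta>0$. Split $T=T_1+T_2$, where $T_1$ keeps the singular values at most $\theta$. Then $\|T_1\|_{\rm op}\le\theta$ and $\mathbb E\|T_2\|^2_{\rm HS}\le\Lambda/\theta^2$.

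Realize $\Gamma$ as the endpoint $\beta_1$ of a Brownian motion. Itô's formula for $\mathbb E[F(\beta_1)\mid\beta_t]$ gives
$$F-\mathbb EF=Y_0+Y_1+Y_2,\qquad Y_i=\int_0^1\mathbb E[T_i\mid\beta_t]\,d\beta_t.$$
By Itô's isometry, $\mathbb E\|Y_0\|^2\le\mathbb E\|T_0\|_{\rm HS}^2$ and $\mathbb E\|Y_2\|^2\le\Lambda/\theta^2$. For a fixed vector $g$, the martingale defining $(g,Y_1)$ has quadratic variation at most $\theta^2\|g\|^2$. Hence $\mathbb Ee^{(g,Y_1)}\le e^{\theta^2\|g\|^2/2}$.

Let $u_s=\mathbb E[Y_1\mid S=s]$. Jensen's inequality gives
$$e^{(g,u_s)}\le e^{\theta^2\|g\|^2/2}/\Pr(S=s).$$
Taking $g=u_s/\theta^2$ yields $\|u_s\|^2\le2\theta^2\ln(1/\Pr(S=s))$. The entropy of $S$ is at most $B$, so $\mathbb E\|u_S\|^2\le2\theta^2B$. The left side of the lemma is therefore at most
$$3\big(2\theta^2B+\Lambda/\theta^2+\mathbb E\|T_0\|^2_{\rm HS}\big).$$
Optimize over $\theta$ and use $6\sqrt2<9$. $\square$

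## B Proofs of Theorems 2–4

### B.1 Proof of Theorem 2

Let $l=\min I$. For $k<l$, we have $c_k=1$, and (7) gives $r_k=1-q_k$. For $k\ge l$, induction gives $p_k=q_{k-1}$ and $c_k=q_k$, so $r_k=K_k'(q_{k-1})r_{k-1}$. This proves (4).

For ReLU,
$$K(\cos t)=\cos t+\frac{\sin t-t\cos t}{\pi},\qquad K'(\cos t)=1-\frac t\pi.$$
Since $K(c)>c$ on $[0,1)$, the sequence $q_k=\cos t_k$ increases strictly to $1$. Taylor expansion gives
$$\frac{1-q_{k+1}}{1-q_k}=1-\frac{2t_k}{3\pi}+O(t_k^2),\qquad t_{k+1}=t_k-\frac{t_k^2}{3\pi}+O(t_k^3).$$
Thus $1/t_{k+1}-1/t_k\to1/(3\pi)$, and $t_k\sim3\pi/k$. The $k$-th factor in (4) is
$$1-\frac{t_{k-1}}{3\pi}+O(t_{k-1}^2)=1-\frac{1+o(1)}{k}.$$
The product from $\lceil\alpha L\rceil$ to $L$ therefore tends to $\alpha$. $\square$

### B.2 Proof of Theorem 3

For a shared centered activation, $q_k=0$ and $R=r_L$. Also, $\omega_k(c)=\omega(c)=K(c)-\gamma c$. Recursion (3) gives
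$$r_k-c_k=\lambda_k(r_{k-1}-c_{k-1})+\gamma\tau_kc_{k-1}\mathbf 1\{k\in I\}. \tag{14}$$

**Statement (1).** Take adjacent layers with parameters $(\tau,\lambda)$ below and $(\tau',\lambda')$ above, exactly one of which is closed. From the state $(c,r)$, they produce $((1-\tau)(1-\tau')c,\ \lambda\lambda'r)$ plus
$$\big(\tau'K((1-\tau)c),\ \tau'\omega((1-\tau)c)\big)\qquad\text{or}\qquad\big(\tau(1-\tau')K(c),\ \tau\lambda'\omega(c)\big),$$
according as the lower or the upper layer is closed.

For $u\in[0,1]$, we have $K(uc)\le uK(c)$ and $\omega(uc)\le u\,\omega(c)$. Also, $\tau'(1-\tau)\le\tau(1-\tau')\le\tau\lambda'$. So the first pair is no larger in either coordinate. All later updates are nondecreasing in $(c,r)$. Moving a closed layer down past an open one therefore never increases $R$. Repeating this move yields a prefix.

**Statement (2).** Let $l=\lceil L^\nu\rceil$. By (14), $0\le r_L-c_L\le\tau_l\to0$. Put $u_k=1-c_k$. Then $u_l=1/(l+1)$, and
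$$u_k=u_{k-1}+\frac{c_{k-1}-K(c_{k-1})}{k+1}\qquad(k>l).$$
By convexity, $0\le c-K(c)\le(\chi-1)(1-c)$. Hence $u_L\le L^{\chi-1}/l^\chi$, which tends to zero when $\nu>1-1/\chi$.

If $\nu<1-1/\chi$, choose $\chi'\in(1,\chi)$ with $\nu<1-1/\chi'$. For some $\zeta\in(0,1)$, we have $c-K(c)\ge(\chi'-1)(1-c)$ on $[1-\zeta,1]$. So $c_k$ falls below $1-\zeta$ by layer $O(l^{\chi'/(\chi'-1)})=o(L)$.

The sum of $1/(k+1)$ over the remaining layers tends to infinity. Moreover, $c-K(c)$ has a positive minimum on every compact subinterval of $(0,1)$. Thus $c_L\to0$.

**Statement (3).** Here $\asymp$ hides constants depending only on $\sigma$. By statement (1), it suffices to consider prefixes. Let $\Pi_k=\prod_{i\le k}\lambda_i\asymp k^{\gamma-1}$. Then $R([L])=\Pi_L$, and for $I=[l]$ with $l\ge1$,
$$\frac{R([l])}{R([L])}-1=\sum_{k=l+1}^L\frac{\tau_k\,\omega(c_{k-1})}{\Pi_k}. \tag{15}$$
We have $c_l=1/(l+1)$, and $c_k=\lambda_kc_{k-1}+\tau_k\omega(c_{k-1})\le1/2$ for $k>l$. Since $\omega(c)\le(1-\gamma)c^2$,
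$$c_{k-1}-c_k\ge\tfrac12(1-\gamma)\tau_kc_{k-1},\qquad\text{so}\qquad\sum_{k>l}\tau_kc_{k-1}\le\frac1{1-\gamma}.$$
As $\lambda_k\ge1/2$, we also have
$$\lambda_kc_{k-1}\le c_k\le\lambda_kc_{k-1}(1+2\tau_kc_{k-1}).$$
Therefore $c_k\asymp c_l\Pi_k/\Pi_l\asymp l^{-\gamma}k^{\gamma-1}$. Because $\omega(c)\asymp c^j$ on $[0,1]$, the sum (15) is
$$\asymp l^{-j\gamma}\sum_{k=l+1}^Lk^{-1-(j-1)(1-\gamma)}.$$
This is $O(l^{-(j-1+\gamma)})$ always, and $\Omega(l^{-(j-1+\gamma)})$ when $L\ge2l$. The empty set fails inequality (2) once $\Pi_L<1/2$. Comparing with $\varepsilon$ proves the claim. $\square$

### B.3 Proof of Theorem 4

Apply the averaging argument of Appendix A.1 to the victim and its re-initialized copy. An open branch sends the overlap $\kappa$ to $K_k(\kappa)$. A closed branch sends it to zero, because its two output matrices are independent. Thus
$$\mathrm{RD}(I)=2(1-\kappa_L),\qquad \kappa_0=1,\quad \kappa_k=(1-\tau_k)\kappa_{k-1}+\tau_kK_k(\kappa_{k-1})\mathbf 1\{k\notin I\}. \tag{16}$$

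**Statement (1).** Here $\kappa_k=c_k$. For $k\le l$, the source terms in (14) agree for the sets $[l]$ and $[L]$. For $k>l$, they vanish for $[l]$ and are nonnegative for $[L]$. So $r_L-c_L$ is no larger for $[l]$ than for $[L]$. For the output $[l]$ of SCARA, this gives
$$R([l])-R([L])\le c_L([l])-c_L([L])=\tfrac12\big(\mathrm{RD}([L])-\mathrm{RD}([l])\big)\le\varepsilon.$$

**Statement (2).** Equation (16) gives $\mathrm{RD}(\{l\})=\mathrm{RD}([l])=2(1-q_{L-l})$. This increases strictly with $l$. It equals $2$ at $l=L$ and is at most $2(1-1/\pi)$ for $l<L$. Hence SCARA returns $[L]$. Each factor in (4) lies in $(0,1)$, since $K'>0$ and $K$ is strictly convex. So $R(\{l\})$ also increases strictly.

**Statement (3).** Here $K_1\equiv1$, so $q_1=1/2$ and $\omega_1\equiv0$. For $I=\{1\}$, recursion (3) gives $c_k=1$ for all $k$. Equation (7) then gives $\eta_L=0$, so $R(\{1\})=1$.

For the same set, $\kappa_k=q_k$ for $k\ge1$. The sequence $q_k$ decreases to zero, because $c-K(c)>0$ on $(0,1)$ and $\sum_k\tau_k=\infty$. Thus $\mathrm{RD}(\{1\})\to2$, while $\mathrm{RD}([L])\le2$. So SCARA returns $\{1\}$ for all large $L$.

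Finally, $K'(q_k)\to\gamma<1$. Hence $R([L])=\prod_{k\le L}\lambda_k/(1-q_L)\to0$. $\square$
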